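\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newtheorem{fact}[theorem]{Fact}

\newcommand{\Cu}{C_{\uparrow}}
\newcommand{\Cd}{C_{\downarrow}}
\newcommand{\Ku}{K_{\uparrow}}
\newcommand{\Kd}{K_{\downarrow}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Goal}{\mathit{Goal}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{On the finite convergence of guarded fixpoints\\
over well-quasi-orders: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the finite convergence of guarded fixpoints}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Baier, Bertrand and Schnoebelen on
fixpoint terms built from monotonic operators over a well-quasi-ordered set.
If least fixpoints are upward-guarded and greatest fixpoints are
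downward-guarded, then iteration evaluates such a term in finitely many steps,
and does so effectively when the underlying region algebra is effective.
Convergence follows from a three-case induction that needs no decomposition or
rewriting of terms and allows arbitrary nesting of fixpoints.
\end{abstract}

\section{Introduction}

A symbolic model checker manipulates finite descriptions of possibly infinite
sets of states, called \emph{regions}. To evaluate a fixpoint such as
$\mu X.\,\Goal\cup\Pre(X)$, it builds the regions
\[
M_0:=\emptyset;\qquad M_1:=\Goal\cup\Pre(M_0);\qquad
M_2:=\Goal\cup\Pre(M_1);\qquad\ldots
\]
and stops when two consecutive ones are equal. Over an infinite state space
this may never happen. It does happen when the states are well-quasi-ordered
and the $M_i$ are upward-closed, which is the basis of the theory of
\emph{well-structured transition systems}~\cite{ACJT,FS}.

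Temporal and game-theoretic properties lead to nested least and greatest
fixpoints whose approximants need not be upward- or downward-closed. Baier,
Bertrand and Schnoebelen~\cite{BBS} identified a syntactic condition,
\emph{guardedness}, under which iteration still terminates. Their main theorem
says that guarded terms denote regions, and that these can be computed in any
effective region algebra. They apply it to lossy channel systems.

\paragraph*{\bf Our contribution.}
We give a simpler proof of this theorem, with the same hypotheses and the same
conclusion (Theorem~\ref{th-main}). The idea is to let the \emph{other}
variables grow along with the iterated variable $X$. We show that, if $X$ is
upward-guarded, advancing $X$ alone by one step eventually has no effect
(Lemma~\ref{lem-step}). This statement passes directly through every term
constructor, because the value of an inner fixpoint is just one more growing
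variable.

The proof in~\cite{BBS} instead cuts a term into a context and its maximal
guarded subterms, and evaluates the pieces separately. We need neither this
decomposition nor the substitution identity that justifies it. That identity
can fail when a guarded subterm mentions a variable bound by the context, so
the original route needs a further argument for such terms
(section~\ref{sec-nested}). In our proof they are not a special case.

\paragraph*{\bf Related work.}
The framework, the theorem, and the routine induction that derives it from
finite convergence are from~\cite{BBS}, whose arXiv numbering we follow. The
use of stabilizing chains of upward-closed sets goes back to~\cite{ACJT,FS}
and earlier. Nested iteration is the standard way of evaluating $\mu$-calculus
terms (see, e.g.,~\cite{EL}), and carrying parameters through an induction on
terms is a standard device~\cite{AN}. What we add is Lemma~\ref{lem-step} and
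its proof. Bertrand and Schnoebelen return to the theorem in the journal
article~\cite{BS13} and apply it to stochastic games in~\cite{BS12}. We have
not been able to consult the proof in~\cite{BS13}. Our comparison is therefore
with~\cite{BBS}, and we claim no priority for noticing the difficulty with
bound variables.

\section{A guarded mu-calculus}
\label{sec-calculus}

Fix a \emph{well-quasi-ordered} set $(W,\sqsubseteq)$: the relation
$\sqsubseteq$ is reflexive and transitive, and every infinite sequence
$w_0,w_1,\ldots$ has $w_j\sqsubseteq w_l$ for some $j<l$. Below,
``increasing'' and ``decreasing'' are meant in the weak sense, and ``almost
all'' means all but finitely many. We use the ordering only through a
classical fact.\footnote{If a sequence $(V_i)$ of upward-closed sets increases
strictly at steps $i_0<i_1<\cdots$, pick $w_j\in V_{i_j+1}\setminus V_{i_j}$.
For $j<l$ we have $w_j\in V_{i_l}$ and $w_l\notin V_{i_l}$, hence
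$w_j\not\sqsubseteq w_l$, a contradiction. The second claim follows by taking
complements.}

\begin{fact}[Stabilization]
\label{fact-stab}
Increasing sequences of upward-closed subsets of $W$ are eventually constant.
So are decreasing sequences of downward-closed subsets.
\end{fact}

For $V\subseteq W$, write $\Cu(V)$ for the least upward-closed superset of $V$
and $\Ku(V)$ for its greatest upward-closed subset. Their downward
counterparts are $\Cd(V)$ and $\Kd(V)$.

\paragraph*{\bf Regions.}
Let $O$ be a family of monotonic operators $o:(2^W)^k\to 2^W$, of arities
$k\geq 0$, that includes $\Cu,\Ku,\Cd,\Kd$ and the constants $\emptyset$ and
$W$. The \emph{region algebra} is the least family of subsets of $W$ closed
under $O$, and its members are the \emph{regions}. It is \emph{effective} if
regions and elements of $W$ have finite encodings, each operator comes with an
algorithm computing it on regions, and both equality of regions and membership
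in a region are decidable.

\paragraph*{\bf Terms with fixpoints.}
Terms are given by the grammar
\[
\phi\ ::=\ X\ \mid\ o(\phi_1,\ldots,\phi_k)\ \mid\ \mu X.\phi\ \mid\ \nu X.\phi
\]
where $X$ is a variable and $o\in O$. An \emph{environment} $e$ assigns a
subset of $W$ to each variable. It is a \emph{region-environment} if all these
subsets are regions. Environments are ordered by pointwise inclusion, and
$e[X:=V]$ is $e$ with the value of $X$ changed to $V$. We set
\[
\sem{X}_e=e(X),\qquad
\sem{o(\phi_1,\ldots,\phi_k)}_e=o(\sem{\phi_1}_e,\ldots,\sem{\phi_k}_e),
\]
and let $\sem{\mu X.\phi}_e$ and $\sem{\nu X.\phi}_e$ be the least and the
greatest fixpoint of $V\mapsto\sem{\phi}_{e[X:=V]}$. As usual~\cite{Tarski,AN},
this is well defined, and $\sem{\phi}_e$ is monotonic in $e$ and depends only
on the values that $e$ gives to the free variables of $\phi$.

\begin{definition}[Guardedness~\cite{BBS}]
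A variable $X$ is \emph{upward-guarded} in $\phi$ if each of its free
occurrences lies inside a subterm $\Cu(\psi)$ or $\Ku(\psi)$. It is
\emph{downward-guarded} if each lies inside a subterm $\Cd(\psi)$ or
$\Kd(\psi)$. A term is \emph{guarded} if $X$ is upward-guarded in $\psi$ for
every subterm $\mu X.\psi$, and downward-guarded in $\psi$ for every subterm
$\nu X.\psi$.
\end{definition}

\paragraph*{\bf Finite convergence.}
When a variable $X$ has been singled out, we write $\phi(V,e)$ for
$\sem{\phi}_{e[X:=V]}$.

\begin{lemma}[Convergence with growing parameters]
\label{lem-step}
Let $X$ be upward-guarded in $\phi$. For all increasing sequences $(V_i)$ of
subsets of $W$ and $(e_i)$ of environments,
\[
\phi(V_i,e_i)=\phi(V_{i+1},e_i)\qquad\text{for almost all $i$.}
\]
The same holds if $X$ is downward-guarded and both sequences are decreasing.
\end{lemma}

\begin{proof}
By induction on $\phi$, for all sequences at once. We may assume that $X$ is
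free in $\phi$, since otherwise the two sides are always equal. Guardedness
excludes $\phi=X$, which leaves three cases.
\begin{enumerate}
\item \emph{$\phi$ is $\Cu(\psi)$ or $\Ku(\psi)$.} Then
\[
\phi(V_0,e_0)\subseteq\phi(V_1,e_0)\subseteq\phi(V_1,e_1)
\subseteq\phi(V_2,e_1)\subseteq\cdots
\]
is a chain of upward-closed sets, and Fact~\ref{fact-stab} applies.

\item \emph{$\phi$ is $o(\psi_1,\ldots,\psi_k)$ for another operator $o$.}
Then $X$ is upward-guarded in each $\psi_j$. By induction, for almost all $i$,
the $k$ arguments of $o$ are the same on both sides.

\item \emph{$\phi$ is $\mu Y.\psi$ (resp.\ $\nu Y.\psi$).} Then $Y\neq X$, and
$X$ is upward-guarded in $\psi$. The sets $A_i=\phi(V_i,e_i)$ and
$B_i=\phi(V_{i+1},e_i)$ are the least (resp.\ greatest) fixpoints of
\[
f_i(U)=\psi(V_i,e_i[Y:=U])\quad\text{and}\quad
g_i(U)=\psi(V_{i+1},e_i[Y:=U]).
\]
By monotonicity $(A_i)$ and $(B_i)$ are increasing. So the induction
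hypothesis applies to $\psi$ with the environments $e_i[Y:=A_i]$, and also
with $e_i[Y:=B_i]$. For almost all $i$ it gives
\[
g_i(A_i)=f_i(A_i)=A_i\quad\text{and}\quad f_i(B_i)=g_i(B_i)=B_i.
\]
Thus $A_i$ and $B_i$ are fixpoints of both maps. Each is the least (resp.\
greatest) fixpoint of one of them, so $A_i=B_i$.
\end{enumerate}
For the second claim, reverse the inclusions and use $\Cd,\Kd$ in place of
$\Cu,\Ku$.
\qed
\end{proof}

\paragraph*{\bf Evaluating guarded terms.}
The main theorem only needs the lemma for a constant sequence of environments.

\begin{theorem}[{\cite[Theorem~2.4]{BBS}}]
\label{th-main}
For every guarded term $\phi$ and region-environment $e$, the set
$\sem{\phi}_e$ is a region. In an effective region algebra, it can be computed
from $\phi$ and the values of $e$ on the free variables of $\phi$.
\end{theorem}

\begin{proof}
By induction on $\phi$, for all region-environments at once. Subterms of
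guarded terms are guarded, and variables and operators are immediate.

For $\phi=\mu X.\psi$, let $M_0=\emptyset$ and $M_{i+1}=\psi(M_i,e)$. By the
induction hypothesis, these sets are regions, and in the effective case they
can be computed one after the other. By monotonicity,
$M_0\subseteq M_1\subseteq\cdots\subseteq\sem{\phi}_e$. Lemma~\ref{lem-step}
with $V_i=M_i$ and $e_i=e$ shows that $M_k=M_{k+1}$ for some $k$, which the
equality test finds in the effective case. Such an $M_k$ is a fixpoint
contained in the least one, so it equals $\sem{\phi}_e$.

For $\phi=\nu X.\psi$, start from $W$, reverse the inclusions, and use the
second claim of the lemma.
\qed
\end{proof}

As in~\cite{BBS}, the membership and equality tests now give:

\begin{corollary}[Decidability]
In an effective region algebra, given a closed guarded term $\phi$ and
$w\in W$, one can decide whether $w\in\sem{\phi}$, whether
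$\sem{\phi}\neq\emptyset$, and whether $\sem{\phi}=W$.
\end{corollary}

\section{Nested fixpoints and bound variables}
\label{sec-nested}

The proof is now complete. This section compares it with the original one.

\paragraph*{\bf Convergence by decomposition.}
To show that the approximants $M_i$ of $\sem{\mu X.\phi}_e$ converge, the
proof of~\cite[Lemma~2.3]{BBS} writes $\phi$ as
$\Phi(\gamma_1,\ldots,\gamma_m)$. Here the $\gamma_j$ are the maximal subterms
headed by $\Cu$ or $\Ku$, and $\Phi$ is a context with $m$ fresh variables. It
then uses the identity
\begin{equation}
\label{eq-subst}
M_{i+1}=\sem{\Phi}\bigl(\gamma_1(M_i,e),\ldots,\gamma_m(M_i,e)\bigr)
\end{equation}
and applies Fact~\ref{fact-stab} to each argument.

This is correct when $\Phi$ binds no variable that is free in some $\gamma_j$.
Guarded terms need not have this property: the example
$\mu X.\nu Y.\Ku[\cdots]$ that closes~\cite[sect.~2]{BBS} has $Y$ inside the
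brackets. In such a case~\eqref{eq-subst} reads the value of $Y$ from $e$, and
there may be no value that makes it true.

\begin{example}
Let $W=\{a,b,c\}$ be ordered by equality, so that $\Cu$ and $\Cd$ are the
identity. Define a monotonic operator $o$ by
\[
a\in o(V,U)\text{ always},\qquad
b\in o(V,U)\Leftrightarrow a\in V\text{ and }b\in U,\qquad
c\in o(V,U)\Leftrightarrow b\in U,
\]
and let $\phi=\nu Y.\Cu(o(X,\Cd(Y)))$. The term $\mu X.\phi$ is guarded, and
its approximants are $M_0=\emptyset$, $M_1=\{a\}$ and $M_2=W$. The context is
$\Phi(Z)=\nu Y.Z$, so~\eqref{eq-subst} asserts that $M_{i+1}=o(M_i,e(Y))$. If
$b\in e(Y)$, this gives $M_1=\{a,c\}$. If $b\notin e(Y)$, it gives
$M_2=\{a\}$. Both are false.
\end{example}

\paragraph*{\bf Convergence with parameters.}
In the example, the value of $Y$ has to grow with that of $X$. This is what
the sequence $(e_i)$ in Lemma~\ref{lem-step} provides. Case~3 of the proof
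records the values of the inner fixpoint in the environments, and case~1 is
insensitive to their growth. Taking $(e_i)$ constant, as in the proof of
Theorem~\ref{th-main}, recovers the whole statement
of~\cite[Lemma~2.3]{BBS}, with no assumption on the environment or on the
inner fixpoints of $\phi$.

\section{Conclusion}

Finite convergence of guarded fixpoints reduces to two observations. Guards
produce chains that stabilize, and two monotonic maps that agree at both of
their least (or both of their greatest) fixpoints have the same least (or
greatest) fixpoint. Allowing the parameters to grow lets a single induction
combine them. Since Theorem~\ref{th-main} is the theorem of~\cite{BBS}
unchanged, the proof can be used wherever that theorem is invoked, in
particular for lossy channel systems.

The argument uses little about sets. It applies word for word to any complete
lattice with a family of monotonic operators that includes the constants
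$\bot$ and $\top$. There, an upward guard may be any operator whose image has
no infinite strictly increasing sequence, and a downward guard any operator
whose image has no infinite strictly decreasing one.

\end{document}
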